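\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite,enumitem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbbm 1}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bOm}{\boldsymbol\Omega}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Price of Non-Reciprocity in Non-Coherent\\ Over-the-Air Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-Coherent Over-The-Air (NCOTA) consensus lets $N$ wireless devices optimize jointly, with no scheduling or channel state information, in frames whose length is independent of $N$. It is unbiased because the average channel gains are reciprocal, a property that errors in transmit power calibration destroy. This paper determines the best accuracy that any protocol can attain without reciprocity. Consider a well-connected network with unknown gains, in which the influences of two nodes on the consensus value differ by a factor of at most $\kappa>1$. Let $\Gamma$ be the aggregate signal-to-noise ratio (SNR) at a receiver, and $n=\max\{1,N/\Gamma^2\}$. With $T\ll n$ channel uses, the minimax error for strongly-convex regularized problems is a staircase. It drops at $T\approx n^{1/2},n^{2/3},n^{3/4},\dots$, and between two drops it converges to an explicit Chebyshev constant. For $n\ll T\ll N$ it is $T^{-1/2+o(1)}$, the error of polling one random device per channel use. Hence, the accuracy $N^{-1/2}$, which a reciprocal network reaches in $N^{o(1)}$ channel uses, takes $N^{1-o(1)}$ under any fixed mismatch, even at high SNR. The upper bounds are attained by anonymous protocols that use the network as an antenna array. The lower bounds hold for all interactive protocols, with identifiers and shared randomness.
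\end{abstract}

\section{Introduction}
In distributed learning, estimation and coordination, $N$ wireless devices often need to solve
\begin{align}
\mathbf w^*=\argmin_{\mathbf w\in\mathbb R^d}F(\mathbf w),\qquad
F(\mathbf w)\triangleq\frac1N\sum_{i=1}^Nf_i(\mathbf w),\tag*{\{P\}}\label{global}
\end{align}
where $f_i$ is private to node $i$ and no server is available. Decentralized Gradient Descent (DGD) alternates local gradient steps with averaging among neighbors. If the nodes take turns on the channel, as in TDMA, each averaging step costs of order $N$ channel uses.

Michelusi's NCOTA-DGD \cite{ncota} removes this cost. The nodes encode their states in signal energies and transmit at once. In expectation, receiver $i$ observes the sum of these energies weighted by the average gains $\Lambda_{ij}$, and obtains from it an unbiased estimate of $\sum_j\Lambda_{ij}(\mathbf w_j-\mathbf w_i)$. The gains need not be known, the frame length does not depend on $N$, and the mean squared error is $\mathcal O(1/\sqrt k)$ after $k$ iterations.

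The gains can remain unknown because they are \emph{reciprocal}, $\Lambda_{ij}=\Lambda_{ji}$, so that consensus preserves the network average. However, the gain seen by the algorithm includes the radio hardware. If the amplifier of node $j$ is off by an unknown factor, then so is the weight of its data, and consensus targets $\sum_j\pi_jf_j$ for an unknown non-uniform $\bpi$. One could measure the devices one by one, but this is the overhead that NCOTA was designed to avoid. \emph{Can a network remove this bias blindly and remain device-scalable?}

\subsection{Novelty and Contributions}
We answer this question with matching upper and lower bounds (Theorem~\ref{Tmain}). Let $\kappa$ bound the ratio of two weights $\pi_j$, let $\Gamma$ be the aggregate SNR, and let $n=\max\{1,N/\Gamma^2\}$.
\begin{enumerate}[leftmargin=14pt]
\item \underline{An exact staircase}: For $K\geq2$ and $n^{1-1/(K-1)}\ll T\ll n^{1-1/K}$ channel uses, the normalized minimax error converges to
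\begin{align}\label{epsK}
\varepsilon_K\triangleq1\Big/\mathsf C_K\Big(\frac{\kappa+1}{\kappa-1}\Big),
\end{align}
where $\mathsf C_K$ is the Chebyshev polynomial of degree $K$. Thus the bias of rescaled consensus, $\varepsilon_1$, can be reduced to second order in $\kappa-1$ at almost no cost, but driving it to zero takes $n^{1-o(1)}$ channel uses. It can be driven to zero in $N^{o(1)}$ channel uses if and only if $\Gamma\geq N^{1/2-o(1)}$.
\item \underline{No gain over polling}: For $n\ll T\ll N$, the minimax error is $T^{-1/2+o(1)}$. A reciprocal network, in contrast, reaches error $N^{-1/2}$ in $N^{o(1)}$ channel uses. This gap holds for every fixed $\kappa>1$ and every SNR polynomial in $N$.
\item \underline{Blind protocols}: The upper bounds hold on directed, multi-hop networks, and use no identifiers, link gains or topology. Below $T=n$, the protocol cancels the bias through \emph{moments} of the weights, without estimating any individual weight.
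\item \underline{Converses under full interaction}: The main difficulty is that nodes may probe the channel adaptively, relay what they hear, and act jointly as an $N$-antenna receiver. We prove two moment-matching bounds for adaptive noisy linear queries (Lemmas~\ref{Llow} and~\ref{Lany}) that cover all such strategies.
\end{enumerate}

\subsection{Related work}
NCOTA has been extended to external interference \cite{irncota}, with symmetric gains. Deng, Chen and Larsson \cite{deng} allow row-stochastic mixing. There, the asymmetry is created by power control on top of reciprocal gains, so each node knows its weight and can undo it. Non-coherent aggregation at a server is studied in \cite{wen,odc}, and lower bounds for optimization over a known Gaussian multiple-access channel in \cite{jha}. We are not aware of an earlier converse for interactive over-the-air protocols with unknown non-reciprocal gains.

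On directed graphs with reliable links, push-sum \cite{kempe} requires control of the outgoing weights, and row-stochastic methods \cite{xi} estimate $\bpi$ by exchanging $N$-dimensional vectors. Deterministic anonymous broadcast networks cannot compute averages in general \cite{hendrickx}, whereas randomized ones can approximate them \cite{charron}. None of these models has noise or superposition.

The closest statistical result is due to Eden, Houen, Narayanan, Rosenbaum and T\v{e}tek \cite{eden}. They estimate a sum from independent, labeled samples drawn from a slightly non-uniform law. They show that collisions among order $N^{1-1/k}$ samples reduce the bias to order $k$, and that this is optimal up to constants in the accuracy. The idea of a polynomial bias correction with a staircase cost appears there. Our problem has no samples, is interactive, and admits an exact constant. Chebyshev estimators and their dual moment-matching priors follow Wu and Yang \cite{wuyang}. Thresholds of a similar form arise for adaptive quantum measurements \cite{liu}.

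Our protocols also draw on zooming \cite{carli} and modulo encoding \cite{moniqua} from quantized consensus, on random-sign moment sketches \cite{ams,ganguly}, and on averaging out fading over many antennas \cite{amiri}. The converses use Lindeberg's replacement idea, the Rademacher--Menshov dyadic decomposition, and the log-determinant potential familiar from linear bandits.

\subsection{Notation and Organization of the paper}
We write $\ell\triangleq\ln N$, $\osc(\mathbf u)\triangleq\max_iu_i-\min_iu_i$, and $\Vert\mathbf a\Vert_\E\triangleq(\E\Vert\mathbf a\Vert^2)^{1/2}$. The indicator of $A$ is $\ind[A]$, and TV is total variation distance. Statements are for $N$ large. The constants $C,c>0$ may change between lines and depend only on parameters that are held fixed. An event holds \emph{w.h.p.} if its probability is at least $1-N^{-A}$, where the constant $A$ can be made arbitrarily large by enlarging the other constants. A quantity is \emph{negligible} if it is $\mathcal O(N^{-A})$ for every $A$, uniformly in its indices.

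Sec.~\ref{sysmo} gives the model and the protocols. Sec.~\ref{analysis} states the main result and the ingredients of the converse, and Sec.~\ref{conclu} concludes. The remaining proofs are in the Appendix.

\section{System Model and Blind NCOTA Protocols}\label{sysmo}
\subsection{Received signal and influence weights}
A \emph{slot} is one channel use, such as one OFDM resource unit. In each slot, node $j$ either listens ($p_j=0$) or transmits a symbol of energy $p_j\in[0,1]$. Fading is Rayleigh, independent across links and slots, and unknown to all nodes. The noise has unit variance, and $\Lambda_{ij}\geq0$ is the average SNR of link $j\to i$ at full power, with $\Lambda_{ii}=0$. Given the transmissions, the listening nodes therefore receive independent samples
\begin{align}\label{channel}
y_i\sim\mathcal{CN}\Big(0,\ 1+\sum_j\Lambda_{ij}p_j\Big).
\end{align}
This is the Rayleigh model of \cite{ncota}, with independent resource units and without reciprocity. Let $D_i\triangleq\sum_j\Lambda_{ij}$.

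\begin{assumption}[Network]\label{Anet}
For parameters $\Gamma\geq1$, $c_0\geq2$, $\tau\in\mathbb N$, $\kappa\geq1$ and $\alpha\in[1/\kappa,1]$:

{\bf N1}: $\Gamma\leq D_i\leq c_0\Gamma$ and $\Lambda_{ij}\leq c_0\max\{1,\Gamma/\sqrt N\}$, for all $i,j$.

{\bf N2}: The row-stochastic matrix $\bOm$ with entries $\omega_{ij}=\Lambda_{ij}/(c_0\Gamma)$ for $j\neq i$ and $\omega_{ii}=1-D_i/(c_0\Gamma)$ satisfies $\osc(\bOm^\tau\mathbf u)\leq\osc(\mathbf u)/4$, for all $\mathbf u$.

{\bf N3}: The stationary distribution $\bpi$ of $\bOm$ satisfies $\alpha\leq N\pi_j\leq\kappa\alpha$, for all $j$.
\end{assumption}
{\bf N1} says that a large aggregate SNR is spread over many links. In {\bf N2}, the mixing time $\tau$ replaces the algebraic connectivity used in \cite{ncota}. We call $\pi_j$ the \emph{influence} of node $j$. Stationarity reads
\begin{align}\label{stat}
\sum_i\pi_i\Lambda_{ij}=\pi_jD_j .
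\end{align}
Reciprocal networks have $\kappa=1$. If $\Lambda_{ij}=\Lambda^0_{ij}a_j$ with $\Lambda^0$ symmetric, then $\pi_j\propto a_j$, so $\kappa$ is the dynamic range of the calibration errors.

\begin{assumption}[Objective]\label{Aobj}
$f_i(\mathbf w)=\frac\mu2\Vert\mathbf w\Vert^2+\phi_i(\mathbf w)$, where $\phi_i$ is convex and $L$-smooth, with $\Vert\nabla\phi_i\Vert\leq G$.
\end{assumption}
This covers the regularized cross-entropy loss used in \cite{ncota}. We fix $d,\mu,L,G,c_0,\kappa$ and let $N\to\infty$, with $\Gamma\leq N^{\mathcal O(1)}$ and $\tau=N^{o(1)}$. The nodes know $N$ and the parameters of both assumptions, but not the gains.

If $\Gamma>\sqrt N$, all nodes can scale their energy by $\sqrt N/\Gamma$, which leaves $\bOm$ unchanged. Hence, \emph{in this section and in Appendix A, we assume $\Gamma\leq\sqrt N$}, so that $\Lambda_{ij}\leq c_0$ and $n=N/\Gamma^2$.

\subsection{Zooming consensus}
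We start from the energy estimator of \cite{ncota}. Given $\mathbf p\in[0,1]^N$, node $i$ tosses a fair coin $\chi_i$, transmits energy $p_i$ if $\chi_i=1$, listens otherwise, and computes
\begin{align}\label{ri}
r_i=\frac{4(1-\chi_i)(|y_i|^2-1)}{c_0\Gamma},\qquad\text{so that}\quad\E[r_i]=\sum_{j\neq i}\omega_{ij}p_j .
\end{align}
Let node $i$ hold $u_i\in\mathbb R$. A \emph{step at scale $\Delta$} uses three energy vectors: $p_j^{(c)}$ is the fractional part of $u_j/\Delta+c/2$ for $c\in\{0,1\}$, and $p_j^{(2)}=1$. Let $\bar r_i^{(c)}$ be the average of $R=\lceil C\tau^2\ell\rceil$ repetitions of \eqref{ri} with $\mathbf p^{(c)}$. Node $i$ picks $c_i\in\{0,1\}$ such that $p_i^{(c_i)}\in[\frac14,\frac34]$, and updates
\begin{align}\label{zoom}
u_i\gets u_i+\Delta\big(\bar r_i^{(c_i)}-p_i^{(c_i)}\bar r_i^{(2)}\big).
\end{align}
Given a public $\Delta_0$, zooming consensus starts at $\Delta=8\Delta_0$ and runs $\lceil A\log_2N\rceil$ stages of $\tau$ steps, halving $\Delta$ after each stage. It uses $\mathcal O(\tau^3\ell^2)$ slots.

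\begin{lemma}\label{Lzoom}
For every input $\mathbf u$, there is a random variable $Z$ with $\E[Z]=\bpi^\top\mathbf u$ and $\var(Z)\leq C\Delta_0^2/N$, such that, if $\osc(\mathbf u)\leq\Delta_0$, then w.h.p. all nodes end within $\Delta_0N^{-A}$ of $Z$.
\end{lemma}
\begin{proof}
Write the increment in \eqref{zoom} as its conditional mean plus an error $\mathbf e$. Let $Z$ be $\bpi^\top\mathbf u$ plus the sum of $\bpi^\top\mathbf e$ over all steps. To bound its variance, consider $\sum_i\pi_ig_ir_i$ with $|g_i|\leq1$. Given the coins, the $r_i$ are independent with variance at most $C$. Changing $\chi_j$ changes the conditional mean of the sum by at most $4\pi_j+4\sum_i\pi_i\omega_{ij}=8\pi_j$. By the Efron--Stein inequality and $\pi_j\leq\kappa/N$, the sum has variance at most $C/N$. Each step thus adds at most $C\Delta^2/(RN)$ to $\var(Z)$, for a total of at most $C\Delta_0^2/N$.

The $r_i$ are sub-exponential with bounded parameter. By Bernstein's inequality, w.h.p. $\Vert\mathbf e\Vert_\infty\leq\Delta/(64\tau)$ in every step. While the current oscillation is below $\Delta/4$, we have $\Delta(p_j^{(c_i)}-p_i^{(c_i)})=u_j-u_i$ for all $i,j$, so the step is exactly $\mathbf u\gets\bOm\mathbf u+\mathbf e$. A stage that starts with oscillation at most $\Delta/8$ therefore keeps it at most $\Delta/8+\Delta/32$. By {\bf N2}, it ends with oscillation at most $\Delta/32+\Delta/32=(\Delta/2)/8$. By induction, the final vector has oscillation at most $\Delta_0N^{-A}$, and its $\bpi$-average is $Z$.
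\end{proof}

\subsection{Pooled queries}
Next, we let a random subset of the nodes transmit and the others act as an antenna array. Each node joins the \emph{active set} $\mathcal A$ independently with probability $\varrho\triangleq\min\{1,\ell/\Gamma^2\}$. The mean size $\bar n\triangleq\varrho N$ satisfies $\max\{n,\ell\}\leq\bar n\leq n\ell$.

\begin{lemma}\label{Lquery}
After a setup of $\mathcal O(\ell^3)$ slots, w.h.p. $|\mathcal A|\leq C\bar n$ and there are numbers $a_j=(1+\mathcal O(1/\ell))N\pi_j$, $j\in\mathcal A$, with the following property. For any inputs $\mathbf x\in[-1,1]^{\mathcal A}$, a \emph{query} of $\mathcal O(\tau^3\ell^2)$ slots generates a random variable $Q$ with
\begin{align*}
\E[Q]=\sum_{j\in\mathcal A}a_jx_j,\qquad\var(Q)\leq\Sigma\triangleq Cn\ell^4,
\end{align*}
conditionally on the setup. W.h.p., all nodes learn $Q$ to within $N^{-A}$.
\end{lemma}
Given the setup and their inputs, distinct queries are independent. Now let $B$ be a power of two, let $\mathbf H$ be a $B\times B$ Hadamard matrix, and let each active node pick a uniform \emph{bin} $m_j\in\{1,\dots,B\}$. A \emph{binned query} makes $B$ queries, the $t$th with inputs $[\mathbf H]_{tm_j}x_j$, and multiplies the vector of answers by $\mathbf H^\top/B$. The result is
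\begin{align}\label{binned}
\mathbf X+\boldsymbol\zeta,\qquad
[\mathbf X]_m=\sum_{j\in\mathcal A:\,m_j=m}a_jx_j,\qquad
\E[\boldsymbol\zeta]=\mathbf 0,\qquad\cov(\boldsymbol\zeta)\preceq\frac\Sigma B\mathbf I .
\end{align}

\subsection{Bias cancellation from moments}
\begin{defi}
An averaging routine has \emph{weights} $(q_j)$ and \emph{error} $\delta$ if, for every $\mathbf x\in[-1,1]^N$, its outputs satisfy $\big\Vert\max_i|\hat x_i-\frac1N\sum_jq_jx_j|\big\Vert_\E\leq\delta$. Our routines clip their outputs to $[-2,2]$.
\end{defi}
Fix $K\geq2$, and consider the polynomial
\begin{align}\label{qpoly}
q(a)\triangleq1-\varepsilon_K\mathsf C_K\Big(\frac{\kappa+1-2a/\alpha}{\kappa-1}\Big)=\sum_{k=1}^Kq^{(k)}a^k .
\end{align}
It has no constant term, its coefficients are bounded, and $|q-1|\leq\varepsilon_K$ on $[\alpha,\kappa\alpha]$. It therefore suffices to estimate $\sum_ja_j^kx_j$ for $1\leq k\leq K$.

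Let $B$ be the least power of two above $n^{1-1/(K-1)}\ell^9$. Let $\hat S_1$ be the average of $B$ queries with inputs $\mathbf x$. For $k\geq2$, each active node draws signs $\upsilon_{j1},\dots,\upsilon_{jk}$, uniformly subject to $\prod_l\upsilon_{jl}=1$. The network makes $k$ binned queries with the same bins. The first has inputs $\upsilon_{j1}x_j$, and the $l$th has inputs $\upsilon_{jl}$ for $l\geq2$. From the results $\mathbf X_l+\boldsymbol\zeta_l$, each node computes
\begin{align}\label{Shat}
\hat S_k=\sum_{m=1}^B\prod_{l=1}^k[\mathbf X_l+\boldsymbol\zeta_l]_m,\qquad\text{and outputs}\quad\frac1{\bar n}\sum_{k=1}^Kq^{(k)}\hat S_k .
\end{align}
\begin{lemma}\label{Lmom}
This routine has weights $q(N\pi_j)$ and error $\mathcal O(\ell^{-1/2})$. It uses $\mathcal O(\tau^3n^{1-1/(K-1)}\ell^{11})$ slots.
\end{lemma}

\subsection{Anonymous polling}
When $B\geq C\Sigma$, the noise in \eqref{binned} is smaller than the contribution of one node. A node that is alone in its bin can then send its value digitally, whatever its influence.
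\begin{lemma}\label{Lpoll}
For $1\leq J\leq N^2$, there is a routine with unit weights and error $\mathcal O((Jn)^{-1/2})$ that uses $\mathcal O(J\tau^3n\ell^8)$ slots. For every $A$, there is one with unit weights and error $N^{-A}$ that uses $\mathcal O(\tau^3N\ell^9)$ slots.
\end{lemma}

\subsection{Local optimization state update}
All nodes start from $\mathbf w_i=\mathbf 0$. In each iteration, they apply an averaging routine to each coordinate of $\nabla\phi_j(\mathbf w_j)/G$, with fresh randomness. Node $i$ multiplies its outputs by $G$ to obtain $\hat{\mathbf g}_i$, and updates
\begin{align}\label{update}
\mathbf w_i\gets\mathbf w_i-\frac{\mu\mathbf w_i+\hat{\mathbf g}_i}{\mu+2L}.
\end{align}
\begin{lemma}\label{Lgd}
If the routine has error $\delta$ and weights with $|q_j-1|\leq\varepsilon\leq1$, then after $k$ iterations $\Vert\mathbf w_i-\mathbf w^*\Vert_\E\leq\varepsilon G/\mu+C\delta+Ce^{-ck}$, for all $i$.
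\end{lemma}

\section{Convergence Analysis}\label{analysis}
\subsection{Definitions}
In a general \emph{protocol}, the action of each node in each slot, and its final output $\hat{\mathbf w}_i$, are arbitrary functions of its index, its function $f_i$, the samples it has received, and private and shared randomness. The protocols of Sec.~\ref{sysmo} use neither indices nor shared randomness.
\begin{defi}[Minimax error]
\begin{align*}
\mathcal E(T)\triangleq\frac\mu G\ \sup_{\alpha\in[1/\kappa,1]}\ \inf_{T\text{-slot protocols}}\ \sup_{\Lambda,\{f_i\}}\ \max_i\Vert\hat{\mathbf w}_i-\mathbf w^*\Vert_\E,
\end{align*}
where the inner supremum is over the instances satisfying Assumptions \ref{Anet} and \ref{Aobj}.
\end{defi}
With this normalization, the trivial output $\mathbf 0$ has error at most one.

\subsection{Main result}
\begin{theorem}\label{Tmain}
Let $\kappa>1$, $n=N^{\nu+o(1)}$ and $T=N^{\beta+o(1)}$.
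\begin{enumerate}[label=(\alph*)]
\item If $\nu(1-\frac1{K-1})<\beta<\nu(1-\frac1K)$ for an integer $K\geq2$, then $\mathcal E(T)\to\varepsilon_K$.
\item If $\nu<\beta<1$, then $\mathcal E(T)=T^{-1/2+o(1)}$.
\item If $\beta>1$, then $\mathcal E(T)$ is negligible.
\end{enumerate}
If instead $\kappa=1$, then $\mathcal E(T)=\mathcal O(N^{-1/2})$ as soon as $T\geq C\tau^3\ell^3$.
\end{theorem}
The theorem follows at once from the next two, which locate the steps of the staircase up to powers of $\tau$ and $\ell$.

\begin{theorem}[Achievability]\label{Tup}
Let $\kappa>1$, and fix $K\geq2$ and $A>0$.
\begin{enumerate}[label=(\alph*)]
\item If $T\geq C\tau^3n^{1-1/(K-1)}\ell^{12}$, then $\mathcal E(T)\leq\varepsilon_K+o(1)$.
\item If $C\tau^3n\ell^9\leq T\leq N^2$, then $\mathcal E(T)\leq C(\tau^3\ell^9/T)^{1/2}$.
\item If $T\geq C\tau^3N\ell^{10}$, then $\mathcal E(T)\leq N^{-A}$.
\end{enumerate}
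If $\kappa=1$ and $T\geq C\tau^3\ell^3$, then $\mathcal E(T)\leq CN^{-1/2}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{Lgd} with $k=\lceil C\ell\rceil$ to the routines of Lemmas \ref{Lmom} and \ref{Lpoll}. For $\kappa=1$, apply it to Lemma~\ref{Lzoom} with $\Delta_0=2$.
\end{proof}

\begin{theorem}[Converse]\label{Tlow}
Let $\kappa>1$, and fix $K\geq2$ and $\delta\in(0,\frac12)$.
\begin{enumerate}[label=(\alph*)]
\item If $n\geq N^\delta$ and $T\leq n^{1-1/K}/\ell^4$, then $\mathcal E(T)\geq\varepsilon_K-o(1)$.
\item If $T\leq N^{1-2\delta}$, then $\mathcal E(T)\geq N^{-\delta}T^{-1/2}$.
\item If $\Gamma=\mathcal O(1)$ and $T\leq c\ell$, then $\mathcal E(T)\geq\varepsilon_1-o(1)$.
\end{enumerate}
These bounds hold already on single-hop networks whose only unknowns are the transmit powers, $\Lambda_{ij}\propto a_j$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The quantity $n$ has a simple meaning. In a single-hop network, one node changes the received energy by about $\Gamma/N$, and $N$ receivers together resolve changes of about $1/\sqrt N$ per slot. Measuring one node thus takes $N/\Gamma^2$ slots. The $K$th moment of the influences becomes accessible earlier, after $n^{1-1/(K-1)}$ slots, and part (a) shows that these moments are all that a protocol can exploit.

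Part (c) concerns running times independent of $N$. The constant $\varepsilon_1=\frac{\kappa-1}{\kappa+1}$ is the bias guaranteed by \eqref{qpoly} with $K=1$, that is, by plain consensus followed by a fixed rescaling. At bounded aggregate SNR, no protocol with such a running time improves on it.

\begin{example}
Let $\kappa=2$ (a $3$\,dB spread), $\Gamma=\mathcal O(1)$ and $T=N^\beta$. Rescaled consensus has worst-case bias $1/3$. The minimax error tends to $1/17$ for $0<\beta<1/2$, to $1/99$ for $1/2<\beta<2/3$, and to $1/577$ for $2/3<\beta<3/4$. \qed
\end{example}

\subsection{Hard instances}\label{hard}
Fix $K\geq1$ and a small $\varsigma>0$. Let $t_0<\dots<t_K$ be the extremal points of the Chebyshev polynomial of degree $K$ on $[1+\varsigma,\kappa-\varsigma]$. Let $\eta=1/\ell$. For a function $f$, write $\tilde f(b)\triangleq\E[f(b+\eta g)]$ with $g\sim\mathcal N(0,1)$. On polynomials of degree at most $K$, the map $f\mapsto\tilde f$ is invertible and tends to the identity as $\eta\to0$. Hence there are unique $c_0',\dots,c_K'$ such that
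\begin{align}\label{Lfun}
\mathcal Lf\triangleq\sum_{m=0}^Kc'_m\tilde f(t_m)-f(0)=0\quad\text{for all polynomials $f$ of degree}\leq K.
\end{align}
They sum to one and converge to the Lagrange weights for extrapolation to $0$, whose signs are $(-1)^m$. Taking for $f$ the Chebyshev polynomial with $f(t_m)=(-1)^m$ shows that $\varepsilon\triangleq1/\sum_m|c'_m|$ converges to \eqref{epsK}, with $\kappa$ replaced by $(\kappa-\varsigma)/(1+\varsigma)$. This limit is in $(0,1)$, and tends to $\varepsilon_K$ as $\varsigma\to0$.

For $\theta\in[-1,1]$, each node $i\geq2$ independently draws a \emph{center} $b_i$, a \emph{label} $s_i\in\{\pm1\}$ and a \emph{gain} $a_i$:
\begin{align}\label{prior}
P_\theta(b_i=t_m,\,s_i=s)=\frac\varepsilon2\big(|c'_m|+\theta sc'_m\big),\qquad a_i=b_i+\eta g_i,
\end{align}
with independent $g_i\sim\mathcal N(0,1)$. Node $1$ has $a_1=t_0$ and $s_1=1$. Then $\E[s_i]=\theta\varepsilon$, while $\bar a\triangleq\E[a_i]$ does not depend on $\theta$. By \eqref{Lfun},
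\begin{align}\label{match}
\partial_\theta\,\E\big[\ind[s_i=s]f(a_i)\big]=\frac{\varepsilon s}2f(0)\quad\text{for all polynomials $f$ of degree}\leq K.
\end{align}
So $\theta$ moves the number of nodes with each label, but not the first $K$ power sums of their gains. The instance is
\begin{align}\label{instance}
\Lambda_{ij}=\gamma a_j\ (j\neq i),\qquad\gamma\triangleq\frac{7c_0\Gamma}{8N\bar a},\qquad\phi_i(\mathbf w)=-Gs_i[\mathbf w]_1,
\end{align}
so that $[\mathbf w^*]_1=\frac G\mu\bar s$ with $\bar s=\frac1N\sum_is_i$. Except with negligible probability, $|\eta g_i|\leq\varsigma/2$ for all $i$, and $|\frac1N\sum_ja_j-\bar a|\leq N^{-1/4}$. In that case $\pi_j=a_j/\sum_ia_i$, $D_i=(\frac78+o(1))c_0\Gamma$, and $\bOm=(1-\omega)\mathbf I+\omega\mathbf 1\bpi^\top$ with $\omega\to\frac78$. Assumption~\ref{Anet} then holds with $\alpha=1/\bar a$ and any $\tau\geq1$, and we call the instance \emph{valid}.

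\subsection{Representation as a query game}
In the \emph{query game}, an analyst who does not know the labels or gains plays $T$ rounds. In round $t$, she chooses coefficients $x_t(i,s)\in[-1,1]$ for all $i\geq2$ and $s=\pm1$, as functions of $Y_1,\dots,Y_{t-1}$, and observes
\begin{align}\label{game}
Y_t=\sum_{i\geq2}a_ix_t(i,s_i)+\sigma z_t,\qquad\sigma^2\triangleq\frac1{2N\gamma^2}=\Theta(N/\Gamma^2),
\end{align}
with independent $z_t\sim\mathcal N(0,1)$.

\begin{lemma}\label{Lred}
For every $T$-slot protocol there is a randomized analyst whose output, on every valid instance, is within TV distance $C\sqrt{T/N}$ of the output of node $1$.
\end{lemma}

For a deterministic analyst and $T\leq N$, let $p_\theta$ be the density of $(Y_1,\dots,Y_T)$ under \eqref{prior}. The next two bounds are uniform over analysts.

\begin{lemma}\label{Llow}
If $K\geq2$ and $v\triangleq T/\sigma^2\leq N^{-c}$, then $\Vert\partial_\theta p_\theta\Vert_1\leq C(\ell^{K+4}\,T\,v^{K-1})^{1/2}+o(1)$ for $|\theta|\leq1$.
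\end{lemma}

\begin{lemma}\label{Lany}
If $K=\lceil6/\delta\rceil$ and $\sigma\geq N^{-C}$, then $\Vert\partial_\theta p_\theta\Vert_1\leq C(T\ell N^\delta)^{1/2}$ for $|\theta|\leq\frac12$.
\end{lemma}

Replacing one node at a time would give $Nv^{(K+1)/2}$ in Lemma~\ref{Llow}, which misses the thresholds, and nothing in Lemma~\ref{Lany}. Both lemmas rest on the fact that a node is also hidden by the unknown gains of the \emph{other} nodes, and that adaptivity cannot remove this cover.

\begin{remark}
The game \eqref{game} is itself a real Gaussian multiple-access channel with unknown amplitudes, signed inputs and perfect feedback. The two lemmas therefore also limit phase-aligned over-the-air computation at a single-antenna server, with $\sigma^2$ in the role of $n$. \qed
\end{remark}

\section{Conclusions}\label{conclu}
Reciprocity of the average gains is essential to the device-scalability of non-coherent consensus. Without it, the best error follows a Chebyshev staircase up to $N/\Gamma^2$ channel uses, and equals that of random polling from there to $N$. The results are asymptotic in $N$, with fixed dimension and mismatch, and the protocols carry large logarithmic factors. We have not determined the error at the edges of the steps, or the $N^{o(1)}$ factor in the polling regime. The converses assume a peak energy constraint and independent fading. Sharp limits under an average power constraint, under long coherence times, or when a few strong links dominate remain open.

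\section*{Appendix A: Analysis of the protocols}
\subsection*{A.I: Proof of Lemma \ref{Lquery}}
If $\Gamma\leq\ell^2$, apply Lemma~\ref{Lzoom} to $u_j=x_j\ind[j\in\mathcal A]$ and set $Q=NZ$. Then $a_j=N\pi_j$ and $\var(Q)\leq CN\leq Cn\ell^4$.

Let $\Gamma>\ell^2$, so that $\varrho\Gamma=o(1)$. In the setup, the nodes repeat \eqref{ri} $C\ell^3$ times with $\mathbf p=\mathbf 1$. By Bernstein's inequality, w.h.p. each obtains an estimate $\hat D_j=(1+\mathcal O(1/\ell))D_j$, which it raises to $\Gamma$ if necessary. The sums $\sum_{j\in\mathcal A}\Lambda_{ij}$ and $\sum_{i\in\mathcal A}N\pi_i\Lambda_{ij}$ have independent bounded terms and, by {\bf N1} and \eqref{stat}, mean $o(1)$. W.h.p. they are all at most $C\ell$.

By querying the positive and negative parts separately, we may assume $x_j\geq0$. In one slot, each active node transmits energy $x_j\Gamma/\hat D_j\leq1$ and sets $u_j=0$. Each inactive node listens and sets $u_i=|y_i|^2-1$. Then
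\begin{align*}
\E[\bpi^\top\mathbf u]=\frac\Gamma N\sum_{j\in\mathcal A}a_jx_j,\qquad
a_j\triangleq\frac1{\hat D_j}\sum_{i\notin\mathcal A}N\pi_i\Lambda_{ij}=\frac{N\pi_jD_j-\mathcal O(\ell)}{\hat D_j}=(1+\mathcal O(1/\ell))N\pi_j .
\end{align*}
The $|y_i|^2$ are independent exponentials of mean at most $C\ell$. Hence $\var(\bpi^\top\mathbf u)\leq C\ell^2/N$, and w.h.p. $\osc(\mathbf u)\leq C\ell^2$. Apply Lemma~\ref{Lzoom} with $\Delta_0=C\ell^2$, and set $Q=NZ/\Gamma$. Its variance is at most $C\ell^4N/\Gamma^2$. In both cases, $|\mathcal A|\leq C\bar n$ w.h.p., because $\bar n\geq\ell$. \qed

\subsection*{A.II: Proof of Lemma \ref{Lmom}}
Condition on a successful setup. Let $k\geq2$ and $\rho=\Sigma/B$, and let $n_m$ be the number of nodes in bin $m$. Since $n_m$ is binomial and $\bar n\leq\Sigma$,
\begin{align}\label{binom}
B\,\E[n_m^r]\leq C\bar n(1+\rho^{r-1}),\qquad1\leq r\leq k .
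\end{align}
Expand \eqref{Shat} as
\begin{align*}
\hat S_k=\sum_{\mathcal I\subseteq\{1,\dots,k\}}W_{\mathcal I},\qquad
W_{\mathcal I}\triangleq\sum_m[\mathbf v_{\mathcal I}]_m\prod_{l\in\mathcal I}[\boldsymbol\zeta_l]_m,\qquad
[\mathbf v_{\mathcal I}]_m\triangleq\prod_{l\notin\mathcal I}[\mathbf X_l]_m .
\end{align*}
Given the bins, each $[\mathbf X_l]_m$ is a Rademacher sum of $n_m$ bounded terms. The H\"older and Khintchine inequalities give $\E\Vert\mathbf v_{\mathcal I}\Vert^2\leq CB\,\E[n_1^{k-|\mathcal I|}]$.

Any proper subset of the signs of one node is independent and uniform, and the product of all of them is one. Hence, given the bins, $W_\emptyset$ has mean $\sum_{j\in\mathcal A}a_j^kx_j$, which does not depend on the bins. Its terms are conditionally independent, so $\var(W_\emptyset)\leq\E\Vert\mathbf v_\emptyset\Vert^2$.

For $\mathcal I\neq\emptyset$, condition on bins and signs. Then $W_{\mathcal I}$ has mean zero, and its variance is the quadratic form at $\mathbf v_{\mathcal I}$ of the entry-wise product of the matrices $\cov(\boldsymbol\zeta_l)$, $l\in\mathcal I$. This product is a principal submatrix of their Kronecker product, so its norm is at most $\rho^{|\mathcal I|}$. Combining these bounds with \eqref{binom},
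\begin{align*}
\frac{\var(\hat S_k)}{\bar n^2}\leq C\,\frac{\bar n+\Sigma\rho^{k-1}}{\bar n^2}\leq\frac C{\bar n}+C\ell^{4k}\frac{n^{k-2}}{B^{k-1}}\leq\frac C\ell,
\end{align*}
where the last step uses $\frac{k-2}{k-1}\leq\frac{K-2}{K-1}$. Also, $\var(\hat S_1)/\bar n^2\leq\Sigma/(B\bar n^2)\leq C/\ell$.

The output \eqref{Shat} thus has conditional variance $\mathcal O(1/\ell)$ and conditional mean $\frac1{\bar n}\sum_{j\in\mathcal A}q(N\pi_j)x_j+\mathcal O(1/\ell)$. Over the choice of $\mathcal A$, this sum has mean $\frac1N\sum_jq(N\pi_j)x_j$ and variance $\mathcal O(1/\bar n)$.

Finally, there are at most $N^2$ queries. By Chebyshev's inequality, all answers are at most $N^3$ in magnitude, except with probability $\mathcal O(1/N)$. Since \eqref{Shat} is a polynomial of degree $K$ in the answers, knowing them to within $N^{-A}$ changes it by $\mathcal O(1/N)$ when $A$ is large. By clipping, the failure events add $\mathcal O(1/N)$ to the squared error. \qed

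\subsection*{A.III: Proof of Lemma \ref{Lpoll}}
Each node forms a word of $\mathcal O(\ell)$ bits, consisting of a random tag and its input quantized to precision $N^{-A}$. W.h.p. the tags are distinct. In each \emph{round}, the nodes draw a new active set and new bins, with $B=\Theta(\Sigma)$ so large that $B\geq2\bar n$ and $\PP(|[\boldsymbol\zeta]_m|\geq\frac1{5\kappa})\leq\frac14$.

For binary inputs, $[\mathbf X]_m$ is either $0$ or at least $\frac1{2\kappa}$. By thresholding at $\frac1{4\kappa}$ and taking the majority of $C\ell$ repetitions, w.h.p. all nodes learn the OR of the inputs in every bin. The active nodes send in this way each bit of their word and its complement. A bin holds exactly one node if and only if each such pair of ORs contains exactly one $1$. In that case the node is \emph{heard}, and all nodes learn its word. A round takes $\mathcal O(\tau^3n\ell^8)$ slots.

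Each node is alone in a bin with the same known probability $p=\varrho(1-\varrho/B)^{N-1}\geq\varrho/2$. The sum of the inputs of such nodes, divided by $Np$, is an unbiased estimate of the average. Resampling the activity and bin of one node changes this sum by at most $4$, and changes it with probability at most $2\varrho$. By Efron--Stein, the estimate has variance at most $C/\bar n\leq C/n$. Averaging $J$ rounds gives the first claim. After $C\ell/\varrho$ rounds, w.h.p. every node has been heard, and the tags identify repeats. Since $n/\varrho\leq N$, this gives the second claim. \qed

\subsection*{A.IV: Proof of Lemma \ref{Lgd}}
The function $F_q(\mathbf w)=\frac\mu2\Vert\mathbf w\Vert^2+\frac1N\sum_jq_j\phi_j(\mathbf w)$ is $\mu$-strongly convex and $(\mu+2L)$-smooth. Its minimizer $\mathbf w_q$ satisfies $\Vert\mathbf w_q\Vert\leq2G/\mu$ and
\begin{align*}
\Vert\mathbf w_q-\mathbf w^*\Vert\leq\frac1\mu\Vert\nabla F_q(\mathbf w^*)\Vert=\frac1\mu\Big\Vert\frac1N\sum_j(q_j-1)\nabla\phi_j(\mathbf w^*)\Big\Vert\leq\frac{\varepsilon G}\mu .
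\end{align*}
In \eqref{update}, the differences $\mathbf w_i-\mathbf w_1$ contract by the factor $1-\frac\mu{\mu+2L}$ and are perturbed by multiples of $\hat{\mathbf g}_i-\hat{\mathbf g}_1$. Hence $\Vert\max_i\Vert\mathbf w_i-\mathbf w_1\Vert\Vert_\E\leq C\delta$ at all iterations. By smoothness, node $1$ performs gradient descent on $F_q$ with gradient errors of norm $\Vert\cdot\Vert_\E$ at most $C\delta$. The exact gradient step contracts by the same factor, so $\Vert\mathbf w_1-\mathbf w_q\Vert_\E\leq C\delta+Ce^{-ck}$. \qed

\section*{Appendix B: Proof of Theorem \ref{Tlow}}
We prove Lemmas \ref{Lred}--\ref{Lany} in B.I--B.III, and the theorem in B.IV. In B.II and B.III, node indices range over $2,\dots,N$. We use the Hermite polynomials defined by
\begin{align}\label{herm}
e^{zM-z^2V/2}=\sum_{k\geq0}z^kH_k(M,V),\qquad\text{which satisfy}\quad|H_k(M,V)|\leq C(|M|+\sqrt V)^k .
\end{align}

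\subsection*{B.I: Proof of Lemma \ref{Lred}}
Under \eqref{instance}, all listening nodes receive samples of the same variance $\Xi=1+\gamma\sum_ja_jp_j\geq1$. Give the transmitting nodes such a sample too, which they ignore. The vector of all samples is then $\sqrt{NR}$ times an independent uniform unit vector in $\mathbb C^N$, where $NR/\Xi$ has the Gamma$(N,1)$ law.

The analyst draws all the randomness of the protocol and keeps simulated samples for all nodes. She sets $x_t(i,s)$ to the energy that node $i$ would transmit if its label were $s$. She knows the contribution of node $1$, so \eqref{game} gives her $\Xi'=\Xi+z_t/\sqrt{2N}$. With a fresh $z'\sim\mathcal N(0,1)$, she sets
\begin{align*}
R'=\Xi'+\frac{z'}{\sqrt N}\,\psi(\max\{1,\Xi'\}),\qquad\psi(x)\triangleq\sqrt{x^2-1/2},
\end{align*}
and generates the samples using $\max\{R',0\}$ in place of $R$.

Let $h^2=1-\int\sqrt{\mathrm dP\,\mathrm dP'}$ be the squared Hellinger distance. Let $R''$ be defined as $R'$, but with $\psi(\Xi)$, so that $R''\sim\mathcal N(\Xi,\Xi^2/N)$. Two normal laws with equal means and standard deviations $\psi_1,\psi_2$ have $h^2\leq(\psi_1-\psi_2)^2/(\psi_1^2+\psi_2^2)$. On $[1,\infty)$, $\psi$ is $\sqrt2$-Lipschitz and $\psi^2\geq\frac12$. Conditioning on $z_t$ thus gives $h^2(R',R'')\leq2\E[(\Xi'-\Xi)^2]=1/N$.

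Next, $R$ and $R''$ have the same mean and variance, so the Kullback--Leibler divergence of $R$ from $R''$ is the difference of their entropies. By Stirling's formula, the entropy of Gamma$(N,1)$ is $\frac12\ln(2\pi eN)+\mathcal O(1/N)$. Hence $h^2(R,R'')\leq C/N$.

The true and simulated laws of one slot therefore have $h^2\leq C/N$, for every history. Over $T$ slots, $1-h^2\geq(1-C/N)^T$. The claim follows from $\mathrm{TV}\leq\sqrt2h$. \qed

\subsection*{B.II: Proof of Lemma \ref{Llow}}
\underline{Gaussian structure}: Fix the centers $\mathbf b$ and labels $\mathbf s$. Let $\mathbf X$ be the matrix with entries $x_t(i,s_i)$; its row $t$ is a function of $Y_{<t}$. For fixed $\mathbf Y$, integrating out the gains shows that the density $p_{\mathbf b,\mathbf s}(\mathbf Y)$ equals the $\mathcal N(\mathbf X\mathbf b,\mathbf C)$ density evaluated at $\mathbf Y$, where $\mathbf C=\sigma^2\mathbf I+\eta^2\mathbf X\mathbf X^\top$. Let $\mathbf C=\mathbf R\mathbf R^\top$ be the Cholesky factorization, and set
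\begin{align*}
\boldsymbol\xi=\mathbf R^{-1}(\mathbf Y-\mathbf X\mathbf b),\qquad\mathbf U=\mathbf R^{-1}\mathbf X .
\end{align*}
The first $t$ rows of $\mathbf R$ and $\mathbf U$ depend only on $Y_{<t}$. So the map $\mathbf Y\mapsto\boldsymbol\xi$ is triangular, the $\xi_t$ are i.i.d. $\mathcal N(0,1)$ under $p_{\mathbf b,\mathbf s}$, and the rows $\mathbf u_t$ of $\mathbf U$ are predictable. Let $M_i(t)=\sum_{t'\leq t}u_{t'i}\xi_{t'}$ and $V_i(t)=\sum_{t'\leq t}u_{t'i}^2$; we omit the argument when $t=T$. The matrix $\mathbf U^\top\mathbf U=\mathbf X^\top\mathbf C^{-1}\mathbf X$ has rank at most $T$ and is dominated by both $\eta^{-2}\mathbf I$ and $\sigma^{-2}\mathbf X^\top\mathbf X$. Therefore
\begin{align}\label{bessel}
\mathbf U^\top\mathbf U\preceq\ell^2\mathbf I,\qquad\Vert\mathbf u_t\Vert^2\leq\ell^2,\qquad\sum_iV_i\leq T\ell^2,\qquad V_i\leq v .
\end{align}
Shifting $b_i$ by $z$ multiplies the density by $e^{zM_i-z^2V_i/2}$. Hence $M_i(t)$ is sub-Gaussian with variance proxy $v$, and
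\begin{align}\label{deriv}
\partial_{b_i}^kp_{\mathbf b,\mathbf s}=k!\,H_k(M_i,V_i)\,p_{\mathbf b,\mathbf s}.
\end{align}

\underline{Cancellation across nodes}: We claim that, for fixed $k\geq3$ and constants $|\lambda_i|\leq1$,
\begin{align}\label{key}
\E\Big[\Big(\sum_i\lambda_iH_k(M_i,V_i)\Big)^2\Big]\leq C\ell^{k+3}\,T\,v^{k-2}.
\end{align}
By \eqref{herm}, $H_k(M+u\xi,V+u^2)=\sum_{l=0}^kH_{k-l}(M,V)u^lH_l(\xi,1)$. The variables $H_l(\xi,1)$ are orthogonal, with second moments $1/l!$. So each $H_k(M_i(t),V_i(t))$ is a martingale, and the left side of \eqref{key} equals
\begin{align}\label{qv}
\sum_{l=1}^k\frac1{l!}\sum_{t=1}^T\E\Big[\Big(\sum_i\lambda_iH_{k-l}\big(M_i(t-1),V_i(t-1)\big)u_{ti}^l\Big)^2\Big].
\end{align}
For $l\geq2$, \eqref{bessel} gives $\sum_i|u_{ti}|^l\leq\ell^2v^{(l-2)/2}$, and sub-Gaussianity gives $\E[\max_iH_{k-l}^2]\leq C(v\ell)^{k-l}$. These terms total at most $C\ell^{k+2}Tv^{k-2}$.

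The term $l=1$ is $\E\sum_t\langle\mathbf h_{t-1},\mathbf u_t\rangle^2$, where $[\mathbf h_t]_i=\lambda_iH_{k-1}(M_i(t),V_i(t))$ is a vector martingale started at $\mathbf 0$. Each $\mathbf h_{t-1}$ is a sum of at most $C\ell$ increments $\mathbf h_I$ over dyadic intervals $I\subseteq\{1,\dots,T\}$. By Cauchy--Schwarz and the first bound in \eqref{bessel}, which holds on every sample path,
\begin{align*}
\sum_t\langle\mathbf h_{t-1},\mathbf u_t\rangle^2\leq C\ell\sum_I\sum_t\langle\mathbf h_I,\mathbf u_t\rangle^2\leq C\ell^3\sum_I\Vert\mathbf h_I\Vert^2 .
\end{align*}
Increments over intervals of equal length are orthogonal, so the expectation is at most $C\ell^4\E\Vert\mathbf h_T\Vert^2$. View $M_i$ as the integral of a step process against Brownian motion, with quadratic variation $V_i$. The Burkholder--Davis--Gundy inequality and \eqref{bessel} give
\begin{align*}
\E\Vert\mathbf h_T\Vert^2\leq C\sum_i\E[V_i^{k-1}]\leq Cv^{k-2}T\ell^2 .
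\end{align*}
The term $l=1$ is thus at most $C\ell^6Tv^{k-2}$, which proves \eqref{key}.

\underline{Moment matching}: Let $f_{is}(a)\in L^1(\mathbb R^T)$ be the density of $\mathbf Y$ when node $i$ has label $s$ and gain exactly $a$, and the other nodes follow \eqref{prior}. A node with zero gain has no effect, so $f_{i,+1}(0)=f_{i,-1}(0)$. Differentiating \eqref{prior} then gives
\begin{align}\label{dp}
\partial_\theta p_\theta=\sum_i\sum_{s=\pm1}\frac{\varepsilon s}2\sum_mc'_m\tilde f_{is}(t_m)=\sum_i\sum_{s=\pm1}\frac{\varepsilon s}2\,\mathcal Lf_{is}.
\end{align}
Formula \eqref{deriv} and the bound $V_i\leq v$ also hold for $\eta=0$, so $\sup_a\Vert f_{is}^{(k)}(a)\Vert_1\leq Cv^{k/2}$ for each fixed $k$.

Fix $J>K$ with $Nv^{(J+1)/2}\to0$, and let $b\in[1,\kappa]$. Smoothing maps $H_k(\cdot-b,\eta^2)$ to $(\cdot-b)^k/k!$. Hence every polynomial $f$ equals $\sum_k\tilde f^{(k)}(b)H_k(\cdot-b,\eta^2)$. Apply this to the Taylor polynomial of $f_{is}$ of degree $J$ at $b$. For $k\leq J$, the $k$th derivative of the remainder at $a$ has norm at most $C|a-b|^{J+1-k}v^{(J+1)/2}$. Using \eqref{Lfun} to drop the terms $k\leq K$, we obtain, in $L^1$,
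\begin{align*}
\mathcal Lf_{is}=\sum_{k=K+1}^J\lambda_k(b)\tilde f_{is}^{(k)}(b)+\mathcal O(v^{(J+1)/2}),\qquad\lambda_k(b)\triangleq\mathcal LH_k(\cdot-b,\eta^2)=\mathcal O(1).
\end{align*}
We average this identity over $b\sim P_\theta(b_i\,|\,s_i=s)$ and insert it in \eqref{dp}. By \eqref{deriv},
\begin{align*}
\partial_\theta p_\theta=\sum_{k=K+1}^Jk!\ \E_{\mathbf b,\mathbf s}\Big[p_{\mathbf b,\mathbf s}\sum_i\frac{\varepsilon s_i\lambda_k(b_i)}{2P_\theta(s_i)}H_k(M_i,V_i)\Big]+o(1).
\end{align*}
Given $(\mathbf b,\mathbf s)$, the coefficients are constants, and they are bounded because $P_\theta(s_i)\geq(1-\varepsilon)/2$. By \eqref{key}, the $k$th term has $L^1$ norm at most $C(\ell^{k+3}Tv^{k-2})^{1/2}$. Since $v\ell\to0$, the term $k=K+1$ dominates. \qed

\subsection*{B.III: Proof of Lemma \ref{Lany}}
At high SNR, the analyst can isolate nodes. We disclose every node that she could come close to isolating, and show that the other nodes say almost nothing about $\theta$. Let $\vartheta=N^{-\delta}$.

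\underline{Opening nodes}: Initially, all nodes are \emph{closed}. In round $t$, once the coefficients are chosen, let $\mathbf x_{is}=(x_1(i,s),\dots,x_t(i,s))^\top$ and
\begin{align*}
\bar{\mathbf C}=\sigma^2\mathbf I+\eta^2\sum_{i\text{ closed}}\ \sum_{s=\pm1}\mathbf x_{is}\mathbf x_{is}^\top .
\end{align*}
While some closed node has $\eta^2\mathbf x_{is}^\top\bar{\mathbf C}^{-1}\mathbf x_{is}>\vartheta$ for some $s$, we \emph{open} the first such node and update $\bar{\mathbf C}$. Let $\mathcal U_t$ and $\bar{\mathbf C}_t$ be the resulting closed set and matrix. Both are functions of $Y_{<t}$, and
\begin{align}\label{lev}
\eta^2\mathbf x_{is}\mathbf x_{is}^\top\preceq\vartheta\bar{\mathbf C}_t,\qquad i\in\mathcal U_t,\ s=\pm1 .
\end{align}
The potential $\ln\det(\bar{\mathbf C}/\sigma^2)$ is non-negative. A new round increases it by at most $\ln(1+2N/\sigma^2)\leq C\ell$, and each opening decreases it by at least $\vartheta$. So at most $CT\ell/\vartheta$ nodes are ever opened.

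Let $\mathcal T_t$ consist of $Y_{\leq t}$ and the triples $(b_j,s_j,a_j)$ for $j\notin\mathcal U_t$. Let $\mathcal G_{it}$ be the $\sigma$-algebra generated by $\mathcal T_t$ and $(b_j,s_j)_{j\neq i}$.

\underline{One closed node}: Condition on $(b_j,s_j)_{j\neq i}$, and integrate out the gains of the other closed nodes. On the event $\{i\in\mathcal U_t\}$, the density of $\mathcal T_t$ given $(a_i,s_i)=(a,s)$ is $e^{aM_s-a^2V_s/2}$ times its density given $a_i=0$. The latter does not depend on $s$. Here $M_s$ and $V_s$ are $\mathcal G_{it}$-measurable, and
\begin{align*}
V_s=\mathbf x_{is}^\top\Big(\sigma^2\mathbf I+\eta^2\sum_{j\in\mathcal U_t\setminus\{i\}}\mathbf x_{js_j}\mathbf x_{js_j}^\top\Big)^{-1}\mathbf x_{is}.
\end{align*}
In this proof, let $v=96\vartheta\ell^2$. Define the $\mathcal G_{it}$-measurable events
\begin{align*}
\mathcal F_{it}=\{i\in\mathcal U_t,\ V_{\pm1}\leq v\},\qquad\mathcal F'_{it}=\mathcal F_{it}\cap\{|M_{\pm1}|\leq\ell\sqrt v\}.
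\end{align*}
Under the law $\PP_0$ with $a_i=0$, we have $\E_0[\ind[i\in\mathcal U_t]e^{zM_s-z^2V_s/2}]\leq1$ for all real $z$, because this is a probability. Taking $z=\pm\ell/\sqrt v$ gives $\PP_0(\mathcal F_{it}\setminus\mathcal F'_{it})\leq4e^{-\ell^2/2}$. Taking $z=2a$ shows that, on $\mathcal F_{it}$, the density ratio has second moment at most $e^{a^2v}$. By Cauchy--Schwarz and averaging over $a_i$,
\begin{align}\label{FF}
\PP(\mathcal F_{it}\setminus\mathcal F'_{it})\text{ is negligible.}
\end{align}
On $\mathcal F'_{it}$, the posterior of $(b_i,s_i)$ given $\mathcal G_{it}$ is proportional to $P_\theta(b,s)\tilde f_s(b)$, where $f_s(a)=e^{aM_s-a^2V_s/2}$. We have $f_s(0)=1$ and $\tilde f_s(b)=1+o(1)$. Moreover, $f_s$ differs from its Taylor polynomial of degree $K$ at $0$ by at most $C(\ell\sqrt v)^{K+1}(1+|a|)^{2K+2}e^{|a|}$. Let $S_i=\partial_\theta\ln P_\theta(b_i,s_i)$, so that $|S_i|\leq2$. By \eqref{match}, $K\geq6/\delta$ and $|\theta|\leq\frac12$, on $\mathcal F'_{it}$ we have
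\begin{align}\label{post}
|\E[S_i|\mathcal G_{it}]|\leq C(\ell\sqrt v)^{K+1}\leq N^{-3},\qquad
\frac14\leq\frac{\PP(s_i=1|\mathcal G_{it})}{\PP(s_i=-1|\mathcal G_{it})}\leq4 .
\end{align}

\underline{The actual labels provide cover}: The matrix $\bar{\mathbf C}_t$ counts both labels of each node, whereas $V_s$ involves only the actual ones. Call a label vector \emph{$t$-good} if
\begin{align*}
\mathbf C_t(\mathbf s)\triangleq\sigma^2\mathbf I+\eta^2\sum_{j\in\mathcal U_t}\mathbf x_{js_j}\mathbf x_{js_j}^\top\succeq\frac1{48}\bar{\mathbf C}_t .
\end{align*}
Every vector is $0$-good. Let $r_t$ be the Hamming distance from $\mathbf s$ to the set of $t$-good vectors, or $\infty$ if this set is empty. By \eqref{lev}, changing or deleting one term costs at most $\vartheta\bar{\mathbf C}_t$. Hence
\begin{align}\label{near}
i\in\mathcal U_t\ \text{ and }\ r_t\leq\frac1{96\vartheta}-1\quad\Longrightarrow\quad\mathcal F_{it}.
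\end{align}

We claim that $\PP(r_{t-1}=0,\,r_t>0)$ is negligible. To prevent failure probabilities from compounding over rounds, we use the measure $\mathrm d\mathbb Q=e^{-r_{t-1}}\mathrm d\PP$. It is dominated by $\PP$ and agrees with it on $\{r_{t-1}=0\}$, so it suffices to bound $\mathbb Q(r_t>0)$. By \eqref{FF} and \eqref{near},
\begin{align*}
\mathbb Q\big(\{i\in\mathcal U_{t-1}\}\setminus\mathcal F'_{i,t-1}\big)\leq\PP(\mathcal F_{i,t-1}\setminus\mathcal F'_{i,t-1})+e^{1-1/(96\vartheta)},
\end{align*}
which is negligible. Flipping $s_i$ changes $r_{t-1}$ by at most one. So, by \eqref{post}, on $\mathcal F'_{i,t-1}$ each value of $s_i$ has $\mathbb Q$-conditional probability at least $1/(1+4e)\geq1/12$ given $\mathcal G_{i,t-1}$. Now condition only on $\mathcal T_{t-1}$ and $(s_j)_{j<i}$. By Markov's inequality, outside an event of negligible $\mathbb Q$-measure, each value of $s_i$ has conditional probability at least $1/24$, for all $i\in\mathcal U_{t-1}$.

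Under $\mathbb Q$ and given $\mathcal T_{t-1}$, generate these labels in order from independent uniform variables $U_i$ on $[0,1]$, setting $s_i=1$ when $U_i$ is at most its conditional probability. Outside the above event,
\begin{align}\label{dom}
\mathbf C_t(\mathbf s)\succeq\sigma^2\mathbf I+\eta^2\sum_{i\in\mathcal U_t}\Big(\ind[U_i\leq\tfrac1{24}]\,\mathbf x_{i,1}\mathbf x_{i,1}^\top+\ind[U_i>\tfrac{23}{24}]\,\mathbf x_{i,-1}\mathbf x_{i,-1}^\top\Big).
\end{align}
We use the matrix Chernoff bound \cite[Theorem 1.1]{tropp}: if independent $t\times t$ matrices satisfy $\mathbf 0\preceq\mathbf A_j\preceq\vartheta\mathbf I$ and $\sum_j\E[\mathbf A_j]\succeq m\mathbf I$, then $\sum_j\mathbf A_j\succeq\frac m2\mathbf I$ except with probability at most $te^{-m/(8\vartheta)}$. The set $\mathcal U_t$ and the vectors in \eqref{dom} are determined by $\mathcal T_{t-1}$. Split $\sigma^2\mathbf I$ into $\lceil1/\vartheta\rceil$ equal parts, and multiply \eqref{dom} on both sides by $\bar{\mathbf C}_t^{-1/2}$. By \eqref{lev}, the bound applies with $m=1/24$. This proves the claim.

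By a union bound, $r_t=0$ for all $t\leq T$, except with negligible probability. With \eqref{FF}--\eqref{near}, this gives
\begin{align}\label{small}
\E\big[\ind[i\in\mathcal U_t]\,|\E[S_i|\mathcal G_{it}]|\big]\leq2N^{-3},\qquad\text{for all $i$ and }0\leq t\leq T .
\end{align}

\underline{Final result}: For any $|\varphi|\leq1$, we have $\partial_\theta\E[\varphi(\mathbf Y)]=\E[\varphi(\mathbf Y)\sum_iS_i]$. By \eqref{small}, the nodes in $\mathcal U_T$ contribute at most $2N^{-2}$. For the other nodes, we expand $\E[(\sum_{i\notin\mathcal U_T}S_i)^2]$. The diagonal terms total at most $CT\ell/\vartheta$.

For $i\neq j$, split according to the round $t$ in which the later of the two, say $i$, is opened. This event is determined by $Y_{<t}$ and implies $i\in\mathcal U_{t-1}$, and $S_j$ is $\mathcal G_{i,t-1}$-measurable. By \eqref{small}, each such term is at most $4N^{-3}$, so they total $\mathcal O(N^2T/N^3)=\mathcal O(1)$. The lemma follows by Cauchy--Schwarz. \qed

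\subsection*{B.IV: Completion of the proof}
Consider the priors \eqref{prior} at $\pm\theta$, with $\theta\sqrt N\to\infty$, so that $\bar s/(\theta\varepsilon)\to\pm1$ in probability. Suppose that the two laws of the output of node $1$, conditional on validity, are within TV distance $\rho$. Let $\hat s$ be $\mu[\hat{\mathbf w}_1]_1/(G\theta\varepsilon)$, clipped to $[-2,2]$. Clipping does not increase the error when $|\bar s|\leq2\theta\varepsilon$. Integrating $(\hat s-1)^2+(\hat s+1)^2\geq2$ against the minimum of the two laws gives
\begin{align}\label{lecam}
\mathcal E(T)^2\geq(1-\rho-o(1))\,\theta^2\varepsilon^2 .
\end{align}
By Lemma~\ref{Lred}, and by conditioning on the randomness of the analyst,
\begin{align*}
\rho\leq\theta\sup\Vert\partial_{\theta'}p_{\theta'}\Vert_1+C\sqrt{T/N}+o(1),
\end{align*}
where the supremum is over $|\theta'|\leq\theta$ and deterministic analysts.

\underline{Part (a)}: Take $\theta=1$. Here $\sigma^2=\Theta(n)$, $v\leq n^{-1/K}$ and $T=o(N)$. Moreover, $\ell^{K+4}Tv^{K-1}\leq C\ell^{4-3K}\to0$. By Lemma~\ref{Llow}, $\rho\to0$. The claim follows from \eqref{lecam} by letting $N\to\infty$ and then $\varsigma\to0$.

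\underline{Part (b)}: Use the prior with $K=\lceil6/\delta\rceil$, and take $\theta=c(T\ell N^\delta)^{-1/2}$. Then $\theta\sqrt N\to\infty$, and Lemma~\ref{Lany} gives $\rho\leq\frac12$ for $c$ small. By \eqref{lecam}, $\mathcal E(T)\geq\theta\varepsilon/2\geq N^{-\delta}T^{-1/2}$.

\underline{Part (c)}: Use the prior with $K=1$, $\eta=0$ and $\theta=\pm1$. We bound $\rho$ directly. Fix the randomness of the protocol, and give every node a sample in every slot, as in B.I. In a \emph{reference system}, the nodes run the same protocol, but in slot $t$ they receive independent $\mathcal{CN}(0,\bar\Xi_t)$ samples. Here $\bar\Xi_t=1+\gamma\sum_j\E[a_j\bar p_{jt}]$ is deterministic and defined recursively, and $\bar p_{jt}$ is the energy that node $j$ sends in that system. This energy depends only on $s_j$ and on samples independent of $(a_j,s_j)$. By \eqref{match} with $f(a)=a$ and induction on $t$, $\bar\Xi_t$ does not depend on $\theta$. Neither, then, does the law of the reference output of node $1$.

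Couple the true and reference samples maximally, independently across nodes given the past. Let $\varpi_t$ be the largest probability, over nodes, of a discrepancy by slot $t$. Since $\gamma N=\mathcal O(1)$ and the variables $a_j\bar p_{jt}$ are independent, the true variance satisfies $\E|\Xi_t-\bar\Xi_t|\leq C(\varpi_{t-1}+N^{-1/2})$. For variances at least one, the TV distance between two such samples is at most $|\Xi_t-\bar\Xi_t|$. Therefore $\varpi_t\leq\varpi_{t-1}+C(\varpi_{t-1}+N^{-1/2})$, and $\varpi_T\leq(1+C)^TN^{-1/2}\to0$ for $T\leq c\ell$. Thus $\rho\to0$, and we conclude as in part (a). \qed

\end{document}
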